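\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\N}{\mathbf N}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\EE}{\mathbf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\aco}{\overline{\mathrm{aco}}}

\begin{document}

\title[Obstruction to controllability without well-posedness]{A Ball-Marsden-Slemrod obstruction without well-posedness, and supercritical wave equations}
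\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Ball-Marsden-Slemrod obstruction, with finitely many $L^1$ controls, to a class of equations which need not define a flow. In the abstract result, the Lipschitz terms treated by Chambrion and Thomann are supplemented with terms which are compact with values in a larger space, whose norm is compatible with the rest of the equation. The attainable set may then fail to be a countable union of relatively compact sets, but it is meager as soon as the embedding into the larger space is not compact. We then show that the states reached by all the finite energy weak solutions of the wave equation with nonlinearity $\pm|\psi|^{p-1}\psi$ and bounded control potentials form a meager subset of the energy space. This holds for every $p\geq1$ and in every dimension, on any complete manifold and on any bounded Euclidean domain. On $\R^d$, on tori, and on all complete manifolds with noncompact universal cover, the nonlinearity can be any continuous function of $\psi$.
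\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}
Finitely many scalar controls are often unable to steer a partial differential equation to every state of its energy space. The basic result in this direction is due to Ball, Marsden and Slemrod \cite{BMS}. If $A$ generates a semi-group on a Banach space $\X$ and $B$ is bounded, the states that $\psi'=A\psi+u(t)B\psi$ reaches with controls in $L^r$, $r>1$, can be covered by countably many compact sets. In infinite dimension they therefore form a meager set. Boussa\"id, Caponigro and Chambrion \cite{BCC1,BCC2} settled the case $r=1$. Exact controllability may still hold in smoother spaces, see Beauchard \cite{Bea} and Beauchard and Laurent \cite{BL}. \medskip

Chambrion and Thomann \cite[Theorem 1.2]{CT} proved the same obstruction, with $L^1$ controls, for
\begin{equation}\label{eq:CT}
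\psi'=A\psi+u(t)B\psi+K(\psi),
\end{equation}
where $K:\X\to\X$ is globally Lipschitz. They also treated the defocusing cubic wave equation in dimension~3 \cite[Theorem 3.1]{CT} and, by means of dispersive estimates, the Gross-Pitaevskii equation \cite{CT2}. Dirr \cite{Dirr} then allowed nonlinear control fields which are Lipschitz on bounded sets and grow at most linearly. A different method, the comparison of Kolmogorov entropies, was applied to the Euler equation by Shirikyan \cite{Shi} and to the Schr\"odinger equation by Nersesyan and Nersisyan \cite{NN}. \medskip

All these works rest on a well-posed Cauchy problem. This leaves out the energy-supercritical wave equations, such as $\partial_t^2\psi-\Delta\psi+\psi^7=u(t)b(x)\partial_t\psi$ in dimension~3. Defocusing supercritical equations have global weak solutions \cite{Str}, but they are ill-posed in the energy space \cite{CCT,IMM}, their solutions can lose regularity \cite{Leb}, and blow-up has recently been established in some cases \cite{CIP,SWZ}. One may wonder whether a control can take advantage of such instabilities to reach an open set of states. We show that it cannot. Our method is to give up compactness in the energy norm, and to keep track only of certain high-frequency oscillations which the nonlinear term is unable to create. \medskip

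Our abstract system is
\begin{equation}\label{eq:abs}
\psi'(t)=A\psi(t)+\sum_{j=0}^m u_j(t)\big(B_j(\psi(t))+N_j(\psi(t))\big),\qquad \psi(0)=\psi_0 .
\end{equation}
Here and in the whole paper $u_0\equiv1$, while $u_1,\dots,u_m$ are real valued integrable controls.

\begin{assumption}\label{ass} The spaces $\E,\X,\Z$ and the maps $A,B_j,N_j$ have the following properties.
\begin{enumerate}[$(i)$]
\item $\E\subset\X\subset\Z$ are real Banach spaces, with continuous embeddings.
\item $A$ generates a $C^0$ semi-group $e^{tA}$ on $\X$, which is the restriction of a $C^0$ semi-group on $\Z$.
\item On each bounded subset of $\X$, the map $B_j:\X\to\X$ is Lipschitz for the norm of $\X$ and uniformly continuous for the norm of $\Z$.
\item $N_j:\E\to\Z$ sends bounded sets to relatively compact sets.
\end{enumerate}
\end{assumption}

The maps $N_j$ need not be continuous, nor take their values in $\X$. A \emph{solution} on $[0,\tau]$ is a bounded function $\psi:[0,\tau]\to\E$, strongly measurable in $\X$, such that the $N_j(\psi)$ are strongly measurable in $\Z$ and
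\begin{equation}\label{eq:duh}
\psi(t)=e^{tA}\psi_0+\sum_{j=0}^m\int_0^t u_j(s)e^{(t-s)A}\big(B_j(\psi(s))+N_j(\psi(s))\big)\dd s
\end{equation}
holds in $\Z$ for every $t\in[0,\tau]$. A given control may have many solutions, or none. The \emph{attainable set} $\A(\psi_0)$ consists of the values of all the solutions, for all times and all controls.

\subsection{Notations}
We write $|u|=\sum_{j=0}^m|u_j|$. Since $u_0\equiv1$, the bound $\int_0^\tau|u|\leq L$ implies $\tau\leq L$. The closed absolutely convex hull of a set $S$ is $\aco(S)$, and $B_\X(0,r)$ is the ball of radius $r$ in $\X$.

Riemannian manifolds $\M$ are smooth, without boundary, of dimension $d\geq1$, and not necessarily complete; open subsets of $\R^d$ are thus included. The Laplacian $\Delta$ has form domain $H^1_0(\M)$, which equals $H^1(\M)$ if $\M$ is complete and gives the Dirichlet condition on an open set. We put $\Lambda=(1-\Delta)^{1/2}$ and $P=\partial_t^2-\Delta+1$. Spaces of functions are real, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\M)$.

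\subsection{Main results}

\begin{thm}\label{thm:abs}
Under Assumption~\ref{ass}, let $\psi_0\in\E$. Then the linear span of $\A(\psi_0)$ can be covered by countably many compact subsets of $\Z$. Its intersection with $\Y$ is meager in $\Y$ for every Banach space $\Y$, continuously embedded in $\X$, whose embedding into $\Z$ is not compact.
\end{thm}

The choice $\E=\X=\Z$, $N_j=0$, $m=1$, $B_0=K$, $B_1=B$ gives \cite[Theorem 1.2]{CT}. With general $B_j$ we recover the obstruction of \cite{Dirr} for autonomous fields, without growth condition. The new case is $\Z\neq\X$, and the model to keep in mind is $\ell^2\subset c_0$. We show in Section~\ref{sec:ex} that $\A(\psi_0)$ may then contain a closed infinite dimensional subspace of $\X$, so that the conclusion of \cite{BMS,CT,Dirr} is false in this generality. The same example shows that the continuity for the norm of $\Z$ cannot be removed from $(iii)$. \medskip

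Theorem~\ref{thm:abs} applies as it stands to wave and plate equations of any power on the torus (Section~\ref{sec:torus}). With more work, its proof yields a much more general result for
\begin{equation}\label{eq:wave}
\partial_t^2\psi-\Delta\psi+\psi=\sum_{j=0}^m u_j(t)\big(f_j(x,\psi)+b_j(x)\partial_t\psi\big),\qquad x\in\M .
\end{equation}
We assume that $b_j\in L^\infty(\M)$, and that $f_j:\M\times\R\to\R$ is locally bounded, measurable in $x$ and continuous in $\psi$. Any other mass term can be absorbed in $f_0$. The state space is $\X=H^1_0(\M)\times L^2(\M)$.

A \emph{finite energy path} is a weakly continuous, hence bounded, map $W:[0,\tau]\to\X$ of the form $W=(w,\partial_tw)$. A \emph{weak solution} is a finite energy path $\Psi=(\psi,\partial_t\psi)$ such that each $u_jf_j(x,\psi)$ is integrable on $(0,\tau)\times Q$ for all compact $Q\subset\M$, and \eqref{eq:wave} holds in the sense of distributions. No energy inequality is required.

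\begin{thm}\label{thm:wave}
Let $b_j,f_j$ be as above and $\Psi_0\in\X$. Consider one of the following two situations.
\begin{enumerate}[$(a)$]
\item $\M$ contains arbitrarily long geodesic segments on which no point is conjugate to the initial point. The set $\A$ consists of the values of all the weak solutions of \eqref{eq:wave} starting from $\Psi_0$, for all times and all $L^1$ controls.
\item $\M$ is compact, or is a bounded open subset of $\R^d$. The set $\A$ is defined likewise, using the weak solutions which satisfy, for some $\alpha>1/2$,
\begin{equation}\label{eq:log}
\sum_{j=0}^m\int_0^\tau\!\!\int_\M|u_j(t)|\,|f_j(x,\psi)|\log^\alpha\big(e+|f_j(x,\psi)|\big)\dd x\dd t<\infty .
\end{equation}
\end{enumerate}
Let $\Y$ be a Banach space, continuously embedded in $\X$, which contains $(0,v)$ for every continuous compactly supported function $v$. Then $\Y\cap\operatorname{span}\A$ is meager in $\Y$.
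\end{thm}

Case $(a)$ involves no condition on the sign, the growth or the modulus of continuity of the $f_j$. It covers every complete connected manifold whose universal cover is not compact, for instance $\R^d$ or a torus with an arbitrary metric. Indeed, the cover then contains arbitrarily long minimizing geodesics, and these have no conjugate points before their end. For power nonlinearities, \eqref{eq:log} turns out to be automatic, and we obtain the following statement.

\begin{cor}\label{cor}
Let $\M$ be a complete connected Riemannian manifold or a bounded open subset of $\R^d$. Let $p\geq1$, $\mu\in\R$ and $b_j,c_j\in L^\infty(\M)$. The states of $\E=(H^1_0\cap L^{p+1})\times L^2$ which are reached from a given initial state by weak solutions of
\begin{equation}\label{eq:power}
\partial_t^2\psi-\Delta\psi+\mu\psi=\pm|\psi|^{p-1}\psi+\sum_{j=1}^mu_j(t)\big(c_j(x)\psi+b_j(x)\partial_t\psi\big),
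\end{equation}
in any time and with any $L^1$ controls, form a meager subset of $\E$. The same holds with $\E$ replaced by any space $\Y$ as in Theorem~\ref{thm:wave}.
\end{cor}

The equation of \cite[Theorem 3.1]{CT} is the defocusing case with $d=p=3$. On a compact manifold one may take $\Y=C^1\times C^0$, a space with a stronger norm on which the control operator is in general not even defined. \medskip

The proofs use the Dyson expansion of \cite{BCC1,CT}, performed around a given solution, with relatively compact sets replaced by a larger class of ``thin'' sets (Section~\ref{sec:abs}). For Theorem~\ref{thm:wave}, the main task is to find a class which is preserved by the wave group and by multiplication by bounded functions, contains the contribution of the $f_j$, and contains no ball. In case $(a)$ we test the solutions against the waves of geometric optics \cite{Lax}, after a truncation in the spirit of the renormalized solutions of DiPerna and Lions \cite{DL}. In case $(b)$ such waves may focus, and we test against random waves. Their good $L^q$ bounds, which go back to Paley and Zygmund, were used for supercritical Cauchy problems by Burq and Tzvetkov \cite{BT} and by Burq and Lebeau \cite{BuL}.

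\begin{rem}
We do not know whether \eqref{eq:log} can be dropped in case $(b)$. Nor do we claim that the set $\A$ of Theorem~\ref{thm:wave} lies in a countable union of compact subsets of $\X$, as it does for the cubic equation of \cite{CT}.
\end{rem}

\section{Ball-Marsden-Slemrod obstructions without a flow}\label{sec:abs}

\subsection{Thin sets}
In this subsection and the next one, $A$ generates a $C^0$ semi-group on a Banach space $\X$, and the maps $B_j:\X\to\X$ are Lipschitz on bounded sets.

\begin{definition}
A family $\T$ of bounded subsets of $\X$ is an \emph{ideal} if:
\begin{enumerate}[$(i)$]
\item it contains the singletons, and all the subsets of its members;
\item $c\,\aco(S\cup S')\in\T$ whenever $S,S'\in\T$ and $c>0$;
\item $S\in\T$ whenever, for each $\varepsilon>0$, there is $S_\varepsilon\in\T$ with $S\subset S_\varepsilon+B_\X(0,\varepsilon)$.
\end{enumerate}
A nondecreasing family of ideals $(\T_t)_{t\geq0}$ is \emph{adapted} if, for all $t,t'\geq0$ and $S\in\T_t$,
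\[
B_j(S)\in\T_t\quad(0\leq j\leq m),\qquad \bigcup_{0\leq s\leq t'}e^{sA}S\in\T_{t+t'} .
\]
\end{definition}

An ideal is stable under finite unions and finite sums. The dependence on $t$ will only be needed in Section~\ref{sec:wkb}.

\begin{lem}\label{lem:baire}
Let $\T$ be an ideal, and let $\Y$ be a Banach space, continuously embedded in $\X$, whose unit ball does not belong to $\T$. If $S\in\T$, then $\Y\cap\operatorname{span}S$ is meager in $\Y$.
\end{lem}

\begin{proof}
The sets $\Y\cap k\,\aco(S)$, $k\geq1$, cover $\Y\cap\operatorname{span}S$. They are closed in $\Y$, absolutely convex, and belong to $\T$. If one of them had an interior point, it would contain a ball of $\Y$ centered at $0$, which is excluded.
\end{proof}

\subsection{Dyson expansion around a given solution}
Let $L>0$. Let $\Sigma$ be a set of triples $(\tau,u,\psi)$, where $\psi:[0,\tau]\to\X$ is strongly measurable and
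\begin{equation}\label{eq:L}
\int_0^\tau|u(s)|\dd s\leq L,\qquad \sup_{0\leq s\leq\tau}\|\psi(s)\|_\X\leq L .
\end{equation}
To each triple we attach its \emph{remainder}
\begin{equation}\label{eq:z}
z(t)=\psi(t)-\sum_{j=0}^m\int_0^tu_j(s)e^{(t-s)A}B_j(\psi(s))\dd s .
\end{equation}
Whenever a path $y$ is attached to each triple of $\Sigma$, we write
\[
[y]_t=\big\{y(s)\;|\;(\tau,u,\psi)\in\Sigma,\ 0\leq s\leq\min(t,\tau)\big\}.
\]
Thus $[\psi]_L$ is the set of all the values of the paths of $\Sigma$.

\begin{proposition}\label{prop:dyson}
Let $(\T_t)$ be adapted. If $[z]_t\in\T_t$ for every $t\geq0$, then $[\psi]_L\in\T_{L+1}$.
\end{proposition}

\begin{proof}
The radial retraction $\pi$ onto the closed ball of radius $L$ is $2$-Lipschitz, and $\pi(S)\subset\aco(S)$. Replacing $B_j$ by $B_j\circ\pi$ affects neither \eqref{eq:z} nor adaptedness. Hence we may assume that the $B_j$ are globally $\kappa$-Lipschitz. For each triple, let $Y_0=0$ and
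\[
Y_{k+1}(t)=z(t)+\sum_{j=0}^m\int_0^tu_j(s)e^{(t-s)A}B_j(Y_k(s))\dd s .
\]
Set $C_A=\sup_{0\leq t\leq L}\|e^{tA}\|$. By \eqref{eq:z},
\[
\|\psi(t)-Y_{k+1}(t)\|_\X\leq C_A\kappa\int_0^t|u(s)|\,\|\psi(s)-Y_k(s)\|_\X\dd s ,
\]
so that, by induction,
\begin{equation}\label{eq:dyson}
\|\psi(t)-Y_k(t)\|_\X\leq\frac L{k!}\Big(C_A\kappa\int_0^t|u|\Big)^k\leq\frac{L\,(C_A\kappa L)^k}{k!}.
\end{equation}

We claim that $[Y_k]_t\in\T_{t+\delta}$ for all $k\geq0$, $t\geq0$ and $\delta>0$. This is true for $k=0$. Suppose that it is true for $k$, and choose $0=t_0\leq\dots\leq t_I=t$ with $t_i-t_{i-1}\leq\delta/2$. Since $B_j([Y_k]_{t_i})\in\T_{t_i+\delta/2}$, the set
\[
S=\bigcup_{j=0}^m\ \bigcup_{i=1}^I\ \bigcup_{0\leq\sigma\leq t-t_{i-1}}e^{\sigma A}B_j\big([Y_k]_{t_i}\big)
\]
belongs to $\T_{t+\delta}$. It contains $e^{(s'-s)A}B_j(Y_k(s))$ whenever $0\leq s\leq s'\leq\min(t,\tau)$. Therefore $[Y_{k+1}]_t\subset[z]_t+L\,\aco(S)$, and the claim follows.

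In particular $[Y_k]_L\in\T_{L+1}$ for all $k$. We conclude with \eqref{eq:dyson} and property $(iii)$ of ideals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abs}}
Let $\T$ be the family of bounded subsets of $\X$ which are relatively compact in $\Z$. It is an ideal, because absolutely convex hulls and uniform approximation preserve total boundedness. By $(ii)$ and $(iii)$ of Assumption~\ref{ass}, the constant family $\T_t=\T$ is adapted.

For an integer $L\geq1$, let $\Sigma$ consist of the solutions starting from $\psi_0$ which satisfy \eqref{eq:L} and $\sup_s\|\psi(s)\|_\E\leq L$. Let $\A^L=[\psi]_L$. The remainders are bounded in $\X$ by \eqref{eq:z}. Moreover, by \eqref{eq:duh},
\[
z(t)=e^{tA}\psi_0+\sum_{j=0}^m\int_0^tu_j(s)e^{(t-s)A}N_j(\psi(s))\dd s .
\]
The vectors $e^{\sigma A}N_j(y)$ with $0\leq\sigma\leq L$ and $\|y\|_\E\leq L$ lie in a compact absolutely convex set $\mathcal K\subset\Z$. Hence $z(t)\in e^{tA}\psi_0+L\mathcal K$, and $[z]_t\in\T$ for all $t$. Proposition~\ref{prop:dyson} gives $\A^L\in\T$.

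The sets $\A^L$ increase to $\A(\psi_0)$. So the span of $\A(\psi_0)$ is the union of their spans, and it is covered by the sets $k\,\aco(\A^L)\in\T$, $k,L\geq1$. This is the first assertion. The second one follows from Lemma~\ref{lem:baire}. \hfill$\square$

\subsection{Optimality}\label{sec:ex}
Let $\E=\X=\R\times\ell^2$, $\Z=\R\times c_0$ and $A=0$. Split $\N$ into blocks $I_1,I_2,\dots$ with $|I_k|=k$. Let $F\subset\ell^2$ be the closed subspace of sequences which are constant on each block. The closed unit ball of $F$ is closed in $c_0$, and its elements are bounded by $k^{-1/2}$ on $I_k$. It is thus a compact convex subset of $c_0$. By the Hahn-Mazurkiewicz theorem, it is the range of a continuous map $\Gamma:\R\to c_0$. Let $G$ be a linear operator on $\ell^2$ which vanishes on $F^\perp$ and maps $F$ isometrically onto $F^\perp$. Consider
\[
\xi'=u_1,\qquad y'=u_2\,\Gamma(\xi)+u_3\,Gy,\qquad(\xi,y)(0)=0 .
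\]
This is \eqref{eq:abs} with $B_1=(1,0)$, $N_2=(0,\Gamma(\xi))$ and $B_3=(0,Gy)$. By using $u_1$ and $u_2$ in turn, we can add any element of $F$ to $y$ and give any value to $\xi$.

Without the last term, Assumption~\ref{ass} holds and the attainable set contains $\R\times F$. By Baire's theorem it cannot be covered by countably many compact subsets of $\X$.

With the last term, all of Assumption~\ref{ass} holds except the continuity of $B_3$ for the norm of $\Z$. The control $u_3=1$, applied during one unit of time, sends $y\in F$ to $y+Gy$. Adding an element of $F$ afterwards, we see that the attainable set is the whole of $\X$.

\section{Applications}

\subsection{Waves and plates on the torus}\label{sec:torus}
Let $\nu>0$, $p\geq1$ and $b\in L^\infty$. On $(\R/2\pi\mathbf Z)^d$, with its normalized measure, consider
\[
\partial_t^2\psi+(1-\Delta)^\nu\psi=\pm|\psi|^{p-1}\psi+u(t)b(x)\partial_t\psi .
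\]
Take $\X=H^\nu\times L^2$ and $\E=(H^\nu\cap L^{p+1})\times L^2$. Let $\Z$ be the space of pairs $(\psi,\phi)$ such that the Fourier coefficients of $\Lambda^\nu\psi$ and of $\phi$ tend to zero, with the supremum norm of these coefficients. The free equation defines a $C^0$ group on $\X$ and on $\Z$.

Bounded subsets of $H^\nu\cap L^{p+1}$ are relatively compact in $L^p$. Hence $N_0(\psi,\phi)=(0,\pm|\psi|^{p-1}\psi)$ sends bounded subsets of $\E$ to relatively compact subsets of $\{0\}\times L^1$, a space which is continuously embedded in $\Z$. The operator $B_1(\psi,\phi)=(0,b\phi)$ satisfies $(iii)$, since for every trigonometric polynomial $\beta$
\[
\|\widehat{b\phi}\|_{\ell^\infty}\leq\|\widehat\beta\|_{\ell^1}\|\widehat\phi\|_{\ell^\infty}+\|b-\beta\|_{L^2}\|\phi\|_{L^2}.
\]
Finally, the sequence $(0,\cos nx_1)$ shows that $\E\subset\Z$ is not compact. By Theorem~\ref{thm:abs}, the states reached by the solutions which are bounded in $\E$ form a meager subset of $\E$.

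\subsection{The wave equation with an arbitrary nonlinearity}\label{sec:wkb}
From now on $\X=H^1_0(\M)\times L^2(\M)$ and
\[
A(w,w')=(w',-\Lambda^2w),\qquad B_j(w,w')=(0,b_jw').
\]
We fix an integer $L\geq1$. Let $\Sigma$ be the set of triples $(\tau,u,\Psi)$ satisfying \eqref{eq:L}, where $\Psi$ is a weak solution of \eqref{eq:wave} starting from $\Psi_0$. The remainders \eqref{eq:z} are now denoted by $Z=(z,\partial_tz)$. They are finite energy paths, uniformly bounded in $\X$, and
\begin{equation}\label{eq:Pz}
Pz=\sum_{j=0}^mu_jf_j(x,\psi),\qquad Z(0)=\Psi_0 .
\end{equation}
Constants may depend on $L$, but never on the triple. For a compact set $Q\subset\M$, let
\[
D_Q=\big\{(0,v)\;|\;v\text{ continuous},\ \operatorname{supp}v\subset Q,\ |v|\leq1\big\}.
\]
By the closed graph theorem, $D_Q$ is bounded in every space $\Y$ as in Theorem~\ref{thm:wave}. Consequently, \emph{an ideal which does not contain $D_Q$ does not contain the unit ball of $\Y$.}

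\subsubsection{Truncation of weak solutions}
Let $H$ be the right-hand side of \eqref{eq:wave} and $\Omega=(0,\tau)\times\M$. By mollification, the identity
\begin{equation}\label{eq:weak}
\int_\Omega\big(-\partial_t\psi\,\partial_t\zeta+\nabla\psi\cdot\nabla\zeta+\psi\zeta\big)=\int_\Omega H\zeta
\end{equation}
holds for all bounded $\zeta\in H^1(\Omega)$ with compact support. Fix $\eta\in C_c^\infty((-2,2))$ with $0\leq\eta\leq1$ and $\eta=1$ on $[-1,1]$. For $R\geq1$, set
\[
\eta_R=\eta(\psi/R),\qquad\psi_R=\int_0^\psi\eta(y/R)\dd y,\qquad\Psi_R=(\psi_R,\eta_R\partial_t\psi),
\]
and $Z_R=Z-\Psi+\Psi_R=(z_R,\partial_tz_R)$.

\begin{lem}\label{lem:trunc}
The $Z_R$ are finite energy paths, bounded in $\X$ uniformly in $R$. They satisfy
\[
Pz_R=\sum_{j=0}^mu_j\,\eta_Rf_j(x,\psi)+h_R,\qquad
\|h_R\|_{L^1(\Omega)}+\sup_t\|Z(t)-Z_R(t)\|_{W^{1,1}\times L^1}\leq\frac CR .
\]
\end{lem}

\begin{proof}
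We have $\|\Psi_R(t)\|_\X\leq\|\Psi(t)\|_\X$. Since $\psi$ is continuous with values in $L^2$, so are $\psi_R$ and $\eta_Rv$ for each $v\in L^2$. It follows that $\Psi_R$ is weakly continuous. Taking $\zeta=\chi\eta_R$ in \eqref{eq:weak}, with $\chi\in C^\infty_c(\Omega)$, we get
\[
P\psi_R=\eta_RH+(\psi_R-\eta_R\psi)+\frac1R\,\eta'(\psi/R)\big((\partial_t\psi)^2-|\nabla\psi|^2\big).
\]
As $P(z-\psi)=-\sum_ju_jb_j\partial_t\psi$, the equation for $z_R$ holds with
\[
h_R=(\eta_R-1)\sum_{j=0}^mu_jb_j\partial_t\psi+(\psi_R-\eta_R\psi)+\frac1R\,\eta'(\psi/R)\big((\partial_t\psi)^2-|\nabla\psi|^2\big).
\]
The last term is $O(1/R)$ in $L^1(\Omega)$ by \eqref{eq:L}. The other two terms, as well as $\Psi-\Psi_R$ and $\nabla(\psi-\psi_R)$, vanish where $|\psi|\leq R$. At each time the set $\{|\psi|>R\}$ has measure at most $L^2/R^2$. The estimates therefore follow from \eqref{eq:L} and the Cauchy-Schwarz inequality in $x$.
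\end{proof}

The errors in this lemma are small in $L^1$ only. To exploit it we need high-frequency waves which stay bounded in $L^\infty$, and this is where the geometry enters.

\subsubsection{Geometric optics}
Assume that we are in case $(a)$, and let $\rho=2L+3$. There are a point $x_0$ and a nonempty open subset $\Theta$ of the unit sphere of $T_{x_0}\M$ such that $\exp_{x_0}$ is defined, and is a local diffeomorphism, on
\[
U=\{r\theta\;|\;0<r<\rho,\ \theta\in\Theta\}.
\]
We pull back to $U$ the metric and all the functions on $\M$, without changing notations. Equations in the sense of distributions are preserved. On a compact set $Q\subset U$, the map $\exp_{x_0}$ has bounded multiplicity, so that $L^q$ norms on $Q$ are controlled by those on $\exp_{x_0}(Q)$. By the Gauss lemma, $\nabla r=\partial_r$ and $|\nabla r|=1$. If $J\dd r\dd\theta$ is the volume element, then $\Delta r=\partial_rJ/J$.

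Let $U_t=U\cap\{t<r<\rho-t\}$. For $a\in C_c^\infty(U_t)$ and $|\sigma|\leq t$, define $a_\sigma\in C_c^\infty(U)$ by
\[
a_\sigma(r,\theta)=J(r,\theta)^{-1/2}\,(J^{1/2}a)(r+\sigma,\theta).
\]
It solves the transport equation $\partial_\sigma a_\sigma=\partial_ra_\sigma+\frac12(\Delta r)a_\sigma$. Hence, with $\sigma$ as the time variable,
\begin{equation}\label{eq:wkb}
P\big(a_\sigma e^{in(r+\sigma)}\big)=e^{in(r+\sigma)}Pa_\sigma,\qquad n\geq1 .
\end{equation}
For $W=(w,w')\in\X$ and $a\in C_c^\infty(U)$, put
\[
\ell_n^\pm(a,W)=\int_U(w'\pm inw)\,a\,e^{inr}.
\]
An integration by parts gives
\begin{equation}\label{eq:ibp}
in\int_Uwa\,e^{inr}=-\int_U\big(a\,\partial_rw+w\,\partial_ra+wa\,\Delta r\big)e^{inr}.
\end{equation}
Therefore, if $a$ is supported in a compact set $Q\subset U$,
\begin{equation}\label{eq:ell}
|\ell_n^\pm(a,W)|\leq C_Q\|a\|_{C^1}\int_Q\big(|w|+|\nabla w|+|w'|\big)\leq C'_Q\|a\|_{C^1}\|W\|_\X .
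\end{equation}

\begin{lem}\label{lem:green}
Let $a\in C_c^\infty(U_t)$ and $0\leq t_1\leq t$. Let $W=(w,\partial_tw)$ be a finite energy path on $[0,t_1]$ such that $h=Pw$ is integrable on $(0,t_1)\times Q$ for all compact $Q\subset\M$. Then
\begin{multline*}
|\ell_n^\pm(a,W(t_1))|\leq|\ell_n^\pm(a_{\pm t_1},W(0))|+\int_0^{t_1}\Big|\int_Uh(s)\,a_{\pm(t_1-s)}e^{inr}\Big|\dd s\\
+\frac{C_{a,t}}n\sup_s\|W(s)\|_\X .
\end{multline*}
\end{lem}

\begin{proof}
Let $\phi(s)=a_{\pm(t_1-s)}e^{in(r\pm(t_1-s))}$ and $I(s)=\int_U(\phi\,\partial_sw-w\,\partial_s\phi)$. The function $I$ is continuous on $[0,t_1]$, and its distributional derivative is the integrable function $\int_U(h\phi-wP\phi)$. By \eqref{eq:wkb} and \eqref{eq:ibp}, the two quantities
\[
\int_UwP\phi\qquad\text{and}\qquad I(s)-e^{\pm in(t_1-s)}\ell_n^\pm\big(a_{\pm(t_1-s)},W(s)\big)
\]
are bounded by $C_{a,t}\|w(s)\|_{H^1}/n$. It remains to integrate $I'$ over $[0,t_1]$.
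\end{proof}

Let $\T_t$ be the family of the bounded sets $S\subset\X$ such that, for both signs,
\begin{equation}\label{eq:Tt}
\lim_{n\to\infty}\ \sup_{W\in S}|\ell_n^\pm(a,W)|=0\qquad\text{for all }a\in C_c^\infty(U_t).
\end{equation}
When $U_t$ is empty, this is the family of all bounded sets. By \eqref{eq:ell}, the limit in \eqref{eq:Tt} is uniform over any $C^1$-compact family of amplitudes supported in a fixed compact subset of $U_t$. We shall use the Riemann-Lebesgue lemma in the following form: $\int_UFe^{inr}\to0$ uniformly for $F$ in a relatively compact subset of $L^1(U)$.

\begin{proposition}\label{prop:a}
The family $(\T_t)$ is an adapted family of ideals, and $[Z]_t\in\T_t$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Singletons belong to $\T_t$ by \eqref{eq:ibp} and the Riemann-Lebesgue lemma. The other properties of an ideal follow from the linearity of $\ell^\pm_n(a,\cdot)$ and from \eqref{eq:ell}. The family is nondecreasing because $U_t$ decreases. \medskip

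\emph{Adaptedness.} Let $S\in\T_t$ and $a\in C_c^\infty(U_{t+t'})$. The $a_\sigma$, $|\sigma|\leq t'$, form a $C^1$-compact family supported in a compact subset of $U_t$. Hence Lemma~\ref{lem:green} with $h=0$ shows that $\bigcup_{0\leq s\leq t'}e^{sA}S\in\T_{t+t'}$.

Next, let $a\in C_c^\infty(U_t)$. We have $\ell_n^\pm(a,B_jW)=\int_Uw'b_ja\,e^{inr}$. The function $b_ja$ is a limit in $L^2(U)$ of smooth functions $\tilde a$ supported in a fixed compact subset of $U_t$. For each of them,
\[
\int_Uw'\tilde a\,e^{inr}=\tfrac12\big(\ell_n^+(\tilde a,W)+\ell_n^-(\tilde a,W)\big)
\]
tends to zero uniformly on $S$. Since $S$ is bounded, $B_j(S)\in\T_t$. \medskip

\emph{The remainders.} Fix $a\in C_c^\infty(U_t)$ and $R\geq1$. Let $Q\subset\M$ be a compact set containing the images of the supports of the $a_\sigma$, $|\sigma|\leq t$. The map $v\mapsto\eta(v/R)f_j(\cdot,v)$ is continuous on $L^2(Q)$, by dominated convergence. By the Rellich theorem, the set
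\[
\mathcal K_R=\big\{\eta(v/R)f_j(\cdot,v)\,a_\sigma\;|\;\|v\|_{H^1_0}\leq L,\ |\sigma|\leq t,\ 0\leq j\leq m\big\}
\]
is therefore relatively compact in $L^1(U)$. We apply Lemma~\ref{lem:green} to $Z_R$, and we compare $Z_R$ with $Z$ at both ends by Lemma~\ref{lem:trunc} and the first inequality of \eqref{eq:ell}. This gives
\[
\sup_{W\in[Z]_t}|\ell_n^\pm(a,W)|\leq\sup_{|\sigma|\leq t}|\ell_n^\pm(a_\sigma,\Psi_0)|+L\sup_{F\in\mathcal K_R}\Big|\int_UFe^{inr}\Big|+\frac CR+\frac Cn,
\]
where $C$ depends neither on $n$ nor on $R$. We let $n\to\infty$, and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wave} in case $(a)$]
By Propositions~\ref{prop:dyson} and~\ref{prop:a}, the set $\A^L=[\Psi]_L$ belongs to $\T_{L+1}$. Since $\rho=2L+3$, the set $U_{L+1}$ contains a nonempty open set on which $\exp_{x_0}$ is injective. Choose a smooth $a\not\equiv0$ with compact support in it and $|a|\leq1$. The functions $v_n=a\cos(nr)$ can be viewed as functions on $\M$, supported in a fixed compact set $Q$, and
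\[
\ell_n^+\big(a,(0,v_n)\big)=\int_Ua^2\cos(nr)e^{inr}\longrightarrow\frac12\int_Ua^2>0 .
\]
Thus $D_Q\notin\T_{L+1}$, and $\Y\cap\operatorname{span}\A^L$ is meager in $\Y$ by Lemma~\ref{lem:baire}. The sets $\A^L$ increase to $\A$ as $L\to\infty$, whence the result.
\end{proof}

\subsection{The wave equation on a compact manifold or a bounded domain}
We now assume that we are in case $(b)$. We keep the notations introduced at the beginning of Section~\ref{sec:wkb}, but we retain in $\Sigma$ only the triples for which the left-hand side of \eqref{eq:log}, with $\alpha=\frac12+\frac1L$, is at most $L$. The sets $\A^L=[\Psi]_L$ again increase to $\A$.

\subsubsection{Random waves}
Let $(\varphi_i)_{i\geq1}$ be an orthonormal basis of $L^2(\M)$ with $\Lambda\varphi_i=\lambda_i\varphi_i$ and $1\leq\lambda_1\leq\lambda_2\leq\cdots$. Let $\Pi_n$ be the orthogonal projection onto $E_n=\operatorname{span}(\varphi_1,\dots,\varphi_n)$. There is $C_0\geq1$ such that (see Appendix~\ref{app})
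\begin{equation}\label{eq:weyl}
C_0^{-1}n^{1/d}\leq\lambda_n\leq C_0n^{1/d},\qquad s_n(x)^2:=\frac1n\sum_{i=1}^n\varphi_i(x)^2\leq C_0 .
\end{equation}
Given a standard Gaussian vector $\gamma\in\R^n$, we set
\[
g_n=\frac1{\sqrt n}\sum_{i=1}^n\gamma_i\varphi_i .
\]
Then $\EE\|g_n\|_{L^2}^2=1$, and $g_n(x)$ is a centered Gaussian variable with variance $s_n(x)^2$. In what follows, $V_\sigma$ stands for either $\cos(\sigma\Lambda)$ or $\sin(\sigma\Lambda)$.

\begin{lem}\label{lem:sup}
Let $n\geq2$ and $T>0$. Let $\mathsf N$ be a seminorm on $E_n$ such that $\mathsf N(v)\leq\kappa\sqrt n\,\|v\|_{L^2}$. Then
\begin{equation}\label{eq:sup}
\EE\sup_{0\leq\sigma\leq T}\mathsf N(V_\sigma g_n)\leq\EE\,\mathsf N(g_n)+C_T\,\kappa\sqrt{\log n}.
\end{equation}
In particular, for $2\leq q<\infty$, with a constant independent of $n$ and $q$,
\begin{equation}\label{eq:Lq}
\EE\sup_{0\leq\sigma\leq T}\|V_\sigma g_n\|_{L^q}\leq C_T\sqrt q .
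\end{equation}
\end{lem}

\begin{proof}
The variable $X_\sigma=\mathsf N(V_\sigma g_n)$ is a $\kappa$-Lipschitz function of $\gamma$, and $\EE X_\sigma\leq\EE\,\mathsf N(g_n)$ by Proposition~\ref{prop:gauss}~$(i)$. Moreover $|X_\sigma-X_{\sigma'}|\leq\kappa\lambda_n|\sigma-\sigma'|\,|\gamma|$, where $\lambda_n\leq C_0n$ and $\EE|\gamma|\leq\sqrt n$. Up to an error $C_0\kappa$, we may thus restrict the supremum to the multiples of $n^{-2}$. There are at most $Tn^2+1$ of them, and Proposition~\ref{prop:gauss}~$(ii)$ gives \eqref{eq:sup}.

For $v\in E_n$, \eqref{eq:weyl} gives $\|v\|_{L^\infty}\leq\sqrt{C_0n}\,\|v\|_{L^2}$. By interpolation, the $L^q$ norm satisfies the hypothesis with $\kappa=\sqrt{C_0}\,n^{-1/q}$. Now $n^{-1/q}\sqrt{\log n}\leq\sqrt q$, and
\[
\EE\|g_n\|_{L^q}\leq\Big(\int_\M\EE|g_n(x)|^q\dd x\Big)^{1/q}\leq C\sqrt q .
\]
This proves \eqref{eq:Lq}.
\end{proof}

We measure a bounded set $S\subset L^2$ by its mean widths
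\[
\omega_n(S)=\EE\sup_{v\in S}|\langle v,g_n\rangle| .
\]
For a bounded set $S\subset\X$, we put
\[
\omega_n(S)=\omega_n\big(\{\Lambda w\;|\;(w,w')\in S\}\big)+\omega_n\big(\{w'\;|\;(w,w')\in S\}\big).
\]
Let $\T$ be the family of the bounded sets $S\subset\X$ such that $\omega_n(S)\to0$.

\subsubsection{Proof of the obstruction}

\begin{proposition}\label{prop:b}
The family $\T$ is an ideal, the constant family $\T_t=\T$ is adapted, and $[Z]_L\in\T$.
\end{proposition}

\begin{proof}
We have $\EE|\langle v,g_n\rangle|\leq\|v\|_{L^2}/\sqrt n$ and $\EE\|g_n\|_{L^2}\leq1$. Moreover $\omega_n$ is monotone, homogeneous, subadditive for unions and sums, and unchanged by taking the closed absolutely convex hull. Hence $\T$ is an ideal. In particular it contains the relatively compact sets. \medskip

\emph{Adaptedness.} Let $S$ be a subset of the unit ball of $L^2$ with $\omega_n(S)\to0$. In the variables $(\Lambda w,w')$, the entries of the matrix $e^{\sigma A}$ are of the form $\pm V_\sigma$. So it suffices to show that the mean widths of $\bigcup_{0\leq\sigma\leq T}V_\sigma S$, and of $bS$ for $b\in L^\infty$, tend to zero. For the first set, this is \eqref{eq:sup} with $\mathsf N=\sup_{v\in S}|\langle v,\cdot\rangle|$ and $\kappa=n^{-1/2}$.

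For the second set, take $\beta\in C_c^\infty(\M)$ and an integer $k\geq1$, and write
\[
bg_n=(b-\beta)g_n+(1-\Pi_{kn})(\beta g_n)+\Pi_{kn}(\beta g_n).
\]
By \eqref{eq:weyl}, the first term has mean square $L^2$ norm at most $C_0\|b-\beta\|_{L^2}^2$. The $L^2$ norm of the second one is at most
\[
\lambda_{kn}^{-1}\|\beta g_n\|_{H^1_0}\leq C_\beta\frac{\lambda_n}{\lambda_{kn}}\|g_n\|_{L^2}\leq C'_\beta\,k^{-1/d}\|g_n\|_{L^2}.
\]
The third one is a centered Gaussian vector in $E_{kn}$. Its covariance is at most $n^{-1}\|\beta\|^2_{L^\infty}\mathrm{Id}$, which is the covariance of $\sqrt k\,\|\beta\|_{L^\infty}g_{kn}$. With Proposition~\ref{prop:gauss}~$(i)$ we obtain
\[
\omega_n(bS)\leq\sqrt{C_0}\,\|b-\beta\|_{L^2}+C'_\beta\,k^{-1/d}+\sqrt k\,\|\beta\|_{L^\infty}\,\omega_{kn}(S).
\]
We let $n\to\infty$, then $k\to\infty$, and finally $\beta\to b$ in $L^2$. \medskip

\emph{The remainders.} Fix an integer $k_0\geq1$, and let $R=\exp(2^{k_0})$ and $f_j^R=\max(-R,\min(R,f_j))$. Write $Z=Z^1+Z^2$, where
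\[
Z^1(t)=e^{tA}\Psi_0+\sum_{j=0}^m\int_0^tu_j(s)e^{(t-s)A}\big(0,f_j^R(\cdot,\psi(s))\big)\dd s .
\]
By the Rellich theorem and dominated convergence, the functions $f_j^R(\cdot,\psi(s))$ stay in a compact subset of $L^2$. Hence $[Z^1]_L$ is relatively compact in $\X$, and $\omega_n([Z^1]_L)\to0$.

By \eqref{eq:Pz}, the path $Z^2=(z^2,\partial_tz^2)$ starts from $0$, and $Pz^2=h$ with $h=\sum_ju_j(f_j-f_j^R)(x,\psi)\in L^1(\Omega)$. Each $\varphi_i\in H^1_0\cap L^\infty$ is the limit, in $H^1_0$ and almost everywhere, of a uniformly bounded sequence in $C_c^\infty(\M)$. We may therefore test the equation against $\varphi_i$ and solve the resulting ordinary differential equation. It follows that $\langle\Lambda z^2(t),g_n\rangle$ and $\langle\partial_tz^2(t),g_n\rangle$ are both of the form
\begin{equation}\label{eq:pair}
\int_0^t\!\!\int_\M h(s)\,V_{t-s}g_n\dd x\dd s .
\end{equation}
For $q=2^k$ with $k\geq k_0$, let $h_{j,q}$ be equal to $|f_j(x,\psi)|$ where $e^q<|f_j(x,\psi)|\leq e^{2q}$, and to $0$ elsewhere. Then $|h|\leq\sum_{j,q}|u_j|h_{j,q}$. Let $q'$ be the conjugate exponent of $q$. Since $y^{1-1/q}\leq e(y+e^{-q})$ for $y\geq0$, we have
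\[
\|h_{j,q}(s)\|_{L^{q'}}\leq e^2\|h_{j,q}(s)\|_{L^1}^{1-1/q}\leq e^3\big(\|h_{j,q}(s)\|_{L^1}+e^{-q}\big).
\]
By the definition of $\Sigma$, this implies
\[
\sum_{j=0}^m\int_0^\tau|u_j(s)|\,\|h_{j,q}(s)\|_{L^{q'}}\dd s\leq e^3L\,(q^{-\alpha}+e^{-q})\leq Cq^{-\alpha}.
\]
By the H\"older inequality, \eqref{eq:pair} is thus bounded in absolute value by $C\sum_qq^{-\alpha}\sup_{0\leq\sigma\leq L}\|V_\sigma g_n\|_{L^q}$. This bound depends neither on $t$ nor on the triple. Taking expectations and using \eqref{eq:Lq}, we find
\[
\limsup_{n\to\infty}\omega_n([Z]_L)\leq\limsup_{n\to\infty}\omega_n([Z^2]_L)\leq C\sum_{k\geq k_0}2^{k(1/2-\alpha)} .
\]
Since $\alpha>1/2$ and $C$ does not depend on $k_0$, the left-hand side vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wave} in case $(b)$]
By Propositions~\ref{prop:dyson} and~\ref{prop:b}, $\A^L\in\T$ for all $L$. Choose an open set $O$ with compact closure $Q\subset\M$, such that $\M\setminus O$ has measure at most $1/(2C_0)$. As $\int_\M s_n^2=1$ and $s_n^2\leq C_0$, we have $\int_Os_n^2\geq1/2$. Therefore
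\[
\omega_n(D_Q)\geq\EE\int_O|g_n|=\sqrt{\frac2\pi}\int_Os_n\geq\frac1{\sqrt{2\pi C_0}} .
\]
Hence $D_Q\notin\T$. We apply Lemma~\ref{lem:baire} to each $\A^L$ and take the union over $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Equation \eqref{eq:power} is \eqref{eq:wave} with $f_0=\pm|\psi|^{p-1}\psi+(1-\mu)\psi$, $b_0=0$, and $f_j=c_j\psi$ for $j\geq1$. The space $\E$ is one of the spaces $\Y$. If $\M$ is complete and not compact, case $(a)$ applies. Otherwise we are in case $(b)$. It is then enough to show that every weak solution belongs to $L^{p+1}(\Omega)$, since this implies \eqref{eq:log} with $\alpha=1$.

Write the equation as $P\psi=\pm|\psi|^{p-1}\psi+g$, with $g\in L^1(0,\tau;L^2)$. Let $\chi\in C_c^\infty((0,\tau))$ satisfy $0\leq\chi\leq1$ and $\int|\chi'|\leq2$, and let $\zeta=\chi\psi^+\in H^1_0(\Omega)$. Choose $\phi_k\in C_c^\infty(\Omega)$ converging to $\zeta$ in $H^1(\Omega)$ and almost everywhere. The functions $\zeta_k=\min(\zeta,\phi_k^+)$ are admissible in \eqref{eq:weak} and satisfy $0\leq\zeta_k\leq\zeta$. They converge to $\zeta$ almost everywhere and weakly in $H^1(\Omega)$. Since $|\psi|^{p-1}\psi\,\zeta_k\geq0$, the Fatou lemma gives
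\[
\int_\Omega\chi\,(\psi^+)^{p+1}\leq\Big|\int_\Omega\big(-\partial_t\psi\,\partial_t\zeta+\nabla\psi\cdot\nabla\zeta+\psi\zeta-g\zeta\big)\Big| .
\]
The right-hand side is bounded independently of $\chi$, because $\Psi$ is bounded in $\X$. Letting $\chi\to1$, we get $\psi^+\in L^{p+1}(\Omega)$. The same argument applies to $-\psi$.
\end{proof}

\appendix

\section{Spectral and Gaussian estimates}\label{app}

We gather here the classical facts used in case $(b)$.

\subsection{Eigenfunctions}
On a compact manifold, the bounds on $\lambda_n$ in \eqref{eq:weyl} follow from Weyl's law. On a bounded open set they follow from the min-max principle, by comparison with an inner and an outer cube. In both cases the heat kernel is bounded on the diagonal by $Ct^{-d/2}$ for $0<t\leq1$ (see \cite{Cha,Dav}), that is
\[
\sum_{i\geq1}e^{-t(\lambda_i^2-1)}\varphi_i(x)^2\leq Ct^{-d/2}.
\]
The choice $t=\lambda_n^{-2}$ gives $\sum_{i\leq n}\varphi_i(x)^2\leq eC\lambda_n^d\leq C_0n$.

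\subsection{Gaussian vectors}

\begin{proposition}\label{prop:gauss}
\begin{enumerate}[$(i)$]
\item Let $G,G'$ be centered Gaussian vectors in a Euclidean space, with $\operatorname{Cov}G\leq\operatorname{Cov}G'$. Then $\EE\,\mathsf N(G)\leq\EE\,\mathsf N(G')$ for every seminorm $\mathsf N$.
\item Let $X_1,\dots,X_I$ be $\kappa$-Lipschitz functions of a standard Gaussian vector. Then $\EE\max_iX_i\leq\max_i\EE X_i+\kappa\sqrt{2\log I}$.
\end{enumerate}
\end{proposition}

For $(i)$, the vector $G'$ has the law of $G+G''$, with $G''$ centered and independent of $G$, and the Jensen inequality applies. Statement $(ii)$ follows from the concentration inequality $\EE\,e^{y(X_i-\EE X_i)}\leq e^{y^2\kappa^2/2}$, $y\in\R$; see \cite[Theorem 5.5 and Section 2.5]{BLM}.

\end{document}
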